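# The Optimal Symmetrization Constant for Learning with Graph-Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for multi-task learning with graph-dependent data rest on symmetrization, which compares an empirical process with a randomly signed copy of itself. When each example depends on fewer than $D$ others, graph coloring gives this comparison with a factor $O(D)$, while the variance of a sum suggests a factor $\sqrt D$. This paper shows that the optimal factor is $\Theta(D/\log D)$. More generally, we determine it up to universal constants for every $D$ and every law of the random multipliers. We determine it exactly when only an integer bound on the fractional chromatic number is given. The upper bound comes from a new convex interpolation. The lower bound comes from a new construction of graph-dependent vectors that are always nearly constant. As a consequence, we find the factor by which the local fractional Rademacher complexity must be enlarged to give valid risk bounds. Finally, we show that the graph of Macro-AUC optimization needs only the square-root factor.

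## 1 Introduction

In multi-task learning (MTL) with independent examples, local Rademacher complexities give fast rates such as $O(\frac{\log n}{n})$, where $n$ is the sample size of each task [2, 3]. These analyses start from the symmetrization inequality [4, 12]. For independent centered random vectors $X_i$ and independent random signs $\zeta_i$,

$$\mathbb E\Big\|\sum_i X_i\Big\|\le 2\,\mathbb E\Big\|\sum_i\zeta_iX_i\Big\|. \tag{1}$$

In ranking, in Macro-AUC optimization and on networks, the examples are dependent, and a graph $G$ records the dependence. The usual remedy is to color $G$ and apply (1) to each color class [5–9]. This proves (1) with constant $2\chi_f(G)$, where $\chi_f$ is the fractional chromatic number. If all degrees are below $D$, this constant can be as large as $2D$.

Recently, Shao and Wu [1] proposed a local fractional Rademacher complexity (LFRC) for MTL with multi-graph dependent data (MTL-MGD). It takes one supremum over the whole sample, with one sign per example, so no coloring is needed to compute it. Their Proposition 1 uses (1) with the constant 2 unchanged. This cannot hold in general, because $D$ copies of one example force a constant of order $\sqrt D$. However, the variance of a real sum is inflated by at most a factor $D$, so one might expect $\sqrt D$ to suffice. This leads to the first question.

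**Q1**: *By what factor must the Rademacher complexity of a graph-dependent sample be multiplied to control the risk?*

Signs can be replaced by Gaussian weights, bootstrap weights or subsampling. This leads to a broader question.

**Q2**: *What is the optimal factor for an arbitrary multiplier, and which multipliers are best?*

This paper answers both questions.

**Contributions.** Table 1 summarizes the results.

1. **Optimal symmetrization inequalities.** Our main result, Theorem 2, gives the order of the optimal constant for every degree bound and every multiplier law. Theorem 3 gives the exact constant in terms of $\chi_f$.
2. **A new family of graph-dependent distributions.** Theorem 4 yields identically distributed examples whose generalization gap is close to 1, although their Rademacher complexity is $O(\frac{\log D}{D})$.
3. **Risk bounds with the optimal factor.** Theorem 1 gives a valid local risk bound for MTL-MGD and shows that its factor cannot be reduced. For the graph of Macro-AUC optimization, the factor has order $\sqrt{\chi_f}$ (Proposition 1).

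**Table 1.** The best constant in (1) when the signs are replaced by i.i.d. copies of $W$.

| Graphs | Multiplier $W$ | Coloring bound | This paper |
|---|---|---|---|
| degrees $<D$ | Rademacher | $O(D)$ | $\Theta(D/\log D)$ |
| degrees $<D$ | Gaussian | $O(D)$ | $\Theta(D/\log^{3/2}D)$ |
| degrees $<D$ | $\mathrm{Poisson}(1)-1$ | $O(D)$ | $\Theta(D\log\log D/\log^2D)$ |
| degrees $<D$ | $\mathrm{Exp}(1)-1$ | $O(D)$ | $\Theta(D/\log^2D)$ |
| degrees $<D$ | best law of variance 1 | $O(D)$ | $\Theta(\sqrt D)$ |
| $\chi_f\le\chi$ | any | $2\chi/\mathbb E\lvert W\rvert$ | exactly $2\chi/\mathbb E\lvert W\rvert$ |

### 1.1 Related Work

**Graph dependence.** Janson [5] introduced fractional colorings for tail bounds. Fractional Rademacher complexities and concentration inequalities built on them appear in [6–8]; see the survey [9]. Other work treats Lipschitz functions through forests [10], or examples with shared features through fractional matchings [11]. To our knowledge, the coloring bound was the best general bound for (1) under a dependency graph.

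**Symmetrization.** Multiplier inequalities for independent data are classical [12, 13]. Symmetrization is also known for U-processes [14], weakly interacting statistics [15] and exchangeable arrays [16]. Those results use a representation of the data by independent variables, which a dependency graph does not provide.

**Borrowed tools.** Graphs of degree $D$ contain pairs of non-adjacent sets of density about $\frac{\log D}{D}$, and random graphs show that this order is optimal; see [19]. This fact is the origin of the logarithm in our result. Our construction starts from a multi-valued version of Shearer's measure [17] and uses the brambles of Seymour and Thomas [18].

## 2 Preliminaries

**Notations.** Write $[m]=\{1,\dots,m\}$. The vector $\mathbf 1_U$ is the indicator of $U$, and $\mathbf 1$ is the all-ones vector. Products of vectors are coordinatewise. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal positive constants. For a random vector $X$ in a normed space, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Function classes are bounded and pointwise separable, so their suprema reduce to countable ones.

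### 2.1 Dependency Graph

Two vertex sets are *separated* if they are disjoint and no edge joins them. The set $N[U]$ consists of $U$ and its neighbors.

**Definition 1** (Dependency graph [9]). Random variables $(z_i)_{i\in[m]}$ are *$G$-dependent* if $(z_i)_{i\in I}$ and $(z_i)_{i\in J}$ are independent whenever $I$ and $J$ are separated in $G$.

The number $\chi_f(G)$ is the minimum of $\sum_j\omega_j$ over all representations $\mathbf 1=\sum_j\omega_j\mathbf 1_{I_j}$ with $\omega_j\ge0$ and independent sets $I_j$.

**Definition 2** (Symmetrization constant). A *multiplier* is an integrable, centered, nonzero real random variable $W$. Let $\mathbf W=(W_i)$ consist of i.i.d. copies of $W$, independent of the data. Then $\mathsf S(G,W)$ is the least constant such that

$$\mathbb E\Big\|\sum_iX_i\Big\|\le \mathsf S(G,W)\;\mathbb E\Big\|\sum_iW_iX_i\Big\|$$

for all integrable, centered, $G$-dependent vectors $X_i$ in all separable Banach spaces.

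### 2.2 Problem Setting

There are $K$ tasks. Task $k$ has $m_k$ examples, and $m=\sum_km_k$. Each example $z_i$ includes its task index $k$ and has weight $a_i=1/(Km_k)$. Put

$$P_mf=\sum_ia_if(z_i),\qquad Pf=\mathbb E P_mf.$$

Let $G$ be a dependency graph of the pooled sample, with all degrees below $D$. For independent tasks, $G$ is the disjoint union of the task graphs, so $D$ does not grow with $K$.

A hypothesis $h$ has loss $L_h\in[0,1]$. Let $h^*$ minimize $PL_h$, let $\hat h$ minimize $P_mL_h$, and write $g_h=L_h-L_{h^*}$.

A nonzero function $\Phi\ge0$ is *sub-root* if $\Phi(r)$ is nondecreasing and $\Phi(r)/\sqrt r$ is nonincreasing. It has a unique positive fixed point $r^*$ [2].

## 3 Main Results

We first give the risk bounds, and then the inequalities behind them.

### 3.1 Risk Bounds for MTL-MGD

**Assumption 1.** There are $B\ge1$ and a functional $V(h)\ge0$ with $V(h)\le B\,Pg_h$ for all $h$.

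The usual choices are $V(h)=Pg_h^2$ and $V(h)=P(h-h^*)^2$.

**Definition 3** (Multiplier complexity). For $p\ge1$, let

$$\mathcal R_{W,p}(\mathcal F)=\mathbb E_{\mathbf W}\Big\|\sup_{f\in\mathcal F}\Big|\sum_ia_iW_if(z_i)\Big|\,\Big\|_p,$$

where the $L^p$ norm is over the data.

The weights of a fractional cover sum to one at each vertex. Hence, apart from the absolute value, the LFRC of [1] is $\mathcal R_{\zeta,1}$ of a variance-restricted class.

**Definition 4** (The factor $\Lambda_D$). For $p\ge0$ and integers $s\ge1$, let

$$A_W(p)=\sup\{\mathbb E[|W|\theta]:0\le\theta\le1,\ \mathbb E\theta\le p\},\qquad M_s=\mathbb E\Big|\frac1s\sum_{i=1}^sW_i\Big|,$$

where $\theta$ ranges over random variables jointly distributed with $W$. Thus $A_W(p)$ is the contribution to $\mathbb E|W|$ of the top $p$-fraction of values. Define

$$\Lambda_D(W)=\inf_{\lambda>0}\left\{\frac1{A_W(\lambda/D)}+\frac{e^\lambda}{M_D}\right\}.$$

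**Theorem 1** (A risk bound with the optimal factor, proof in Appendix B.5). Fix $D\ge1$ and a multiplier $W$.

1. Suppose Assumption 1 holds and $t\ge1$. Let $\Phi$ be sub-root with fixed point $r^*$, and suppose that
$$\Phi(r)\ge B\,\Lambda_D(W)\,\mathcal R_{W,t}\{g_h:V(h)\le r\}\qquad\text{for all }r\ge r^*.$$
Then $Pg_{\hat h}\le Cr^*/B$ with probability at least $1-e^{-t}$.
2. For every $\varepsilon>0$ there are single-task problems with the following properties. The sample is arbitrarily large and identically distributed, all degrees are below $D$, the class is finite, and $Pg_h^2\le2Pg_h$ for all $h$. The whole class satisfies $\mathcal R_{W,t}\{g_h\}\le C/\Lambda_D(W)$ for all $t\ge1$. Nevertheless, $Pg_{\hat h}\ge\frac12$ with probability at least $1-\varepsilon$.

**Remark.** Constant functions are sub-root. So part 2 shows that $\Lambda_D(W)$ in part 1 cannot be replaced by anything of smaller order, even if a remainder vanishing as $m\to\infty$ is added. In particular, Theorem 1 and Corollary 1 of [1] fail as stated for large $D$. Multiplying the LFRC by $\sqrt{\chi_f(G)}\le\sqrt D$ does not repair them.

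The fast rate sought in [1] can be recovered with another multiplier. The *sparse sign* equals $\pm\sqrt D$ with probability $\frac1{2D}$ each, and is zero otherwise. It has $\Lambda_D\asymp\sqrt D$.

**Corollary 1** (Kernel classes, proof in Appendix B.6). Let $m_k=n$ for all $k$. Let $h(z)=\langle w,\phi(z)\rangle$ with $\|w\|\le1$ and $\|\phi\|\le1$, where $\phi$ depends on the input and the task. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $\Sigma=P(\phi\otimes\phi)$. Suppose the loss is 1-Lipschitz in the prediction, and Assumption 1 holds with $V(h)=P(h-h^*)^2$. Then for $t\ge1$, with probability at least $1-e^{-t}$,

$$Pg_{\hat h}\lesssim\inf_{d\ge1}\left\{\frac{BtDd}{nK}+\sqrt{\frac{tD}{nK}\sum_{l>d}\xi_l}\right\}.$$

**Remark.** For exponentially decaying $\xi_l$ and fixed $B,t$, the rate is $O(\frac{D\log(nK)}{nK})$. Rates of this kind can also be derived by coloring. Here the rate comes from a complexity whose definition uses only the number $D$.

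### 3.2 Proof Techniques: New Symmetrization Inequalities for Graph-Dependent Variables

**Theorem 2** (Optimal symmetrization under a degree bound, proof in Appendices B.1 and B.3). For every integer $D\ge1$ and every multiplier $W$,

$$c\,\Lambda_D(W)\ \le\ \sup_{G:\ \text{degrees}<D}\mathsf S(G,W)\ \le\ 12\,\Lambda_D(W).$$

The upper bound holds for all moments: for centered $G$-dependent $X_i\in L^p$ with $1\le p<\infty$,

$$\Big\|\sum_iX_i\Big\|_p\le12\,\Lambda_D(W)\,\mathbb E_{\mathbf W}\Big\|\sum_iW_iX_i\Big\|_p.$$

The lower bound is witnessed by identically distributed examples and finite classes of $[0,1]$-valued functions.

**Remark** (Evaluating the formula). The first four laws in Table 1 have $M_D\asymp D^{-1/2}$. With $\ell=\log(1/p)$, the ratio $A_W(p)/p$ has order $1$, $\sqrt\ell$, $\ell/\log\ell$ and $\ell$, respectively, as $p\to0$. Taking $\lambda=\frac14\log D$ bounds $\Lambda_D$ from above, and every $\lambda\ge\log D$ costs at least $D^{3/2}$. Hence $\Lambda_D\asymp1/A_W(\frac{\log D}D)$ for large $D$, which gives these four rows.

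**Remark** (The best multiplier). If $\mathbb EW^2=1$, then $\Lambda_D\ge1/M_D\ge\sqrt D$. Sparse signs attain this order, since they have $A_W(1/D)=D^{-1/2}$ and $M_D\ge D^{-1/2}/e$. Conversely, $\Lambda_D=O(\sqrt D)$ forces $\lambda=O(1)$, and therefore $A_W(1/D)=\Omega(D^{-1/2})$. A fixed law of finite variance has $A_W(p)=o(\sqrt p)$, so no such law attains the square-root factor.

**Theorem 3** (Optimal symmetrization under a chromatic bound, proof in Appendix B.4). For every integer $\chi\ge1$ and every multiplier $W$,

$$\sup_{G:\ \chi_f(G)\le\chi}\mathsf S(G,W)=\frac{2\chi}{\mathbb E|W|}.$$

**Remark.** When only $\chi_f$ is known, ordinary signs are thus the best multipliers of variance 1. No multiplier of variance 1 achieves a factor of order $\sqrt{\chi_f}$.

Both lower bounds come from one construction. A *bramble* is a possibly empty family of connected vertex sets, no two of which are separated. A vertex set is *light* if it contains no member of the bramble.

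**Theorem 4** (Nearly constant graph-dependent vectors, proof in Appendix B.2). Let $H$ be a graph on $[n]$ with a bramble whose members have at least two vertices. For every integer $q\ge1$ and every $\varepsilon>0$, there is an $H$-dependent vector $Y\in\{0,\frac1q,\dots,1\}^n$ such that:

1. the $Y_i$ are identically distributed, and $\mathbb EY_i\le\varepsilon$;
2. $\mathbb P(Y=\mathbf 1)>0$;
3. every outcome $y$ has a level $a\in[0,1]$ for which $\{i:|y_i-a|>1/q\}$ is light.

**Remark.** Centered multipliers hardly correlate with a constant vector. By property 3, they essentially see only a light set. By properties 1 and 2, the empirical mean can still move from nearly 0 to 1.

## 4 Application to Macro-AUC Optimization

**Problem Setup.** As in [1, 8], each label defines a task whose examples are the pairs of a positive and a negative instance. With $n^+$ positive and $n^-$ negative instances, the task graph $G$ has vertex set $[n^+]\times[n^-]$. Two pairs are adjacent when they share an instance, and $\chi:=\chi_f(G)=\max\{n^+,n^-\}$.

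**Theoretical Results.**

**Proposition 1** (The Macro-AUC graph, proof in Appendix B.7). For this graph and every symmetric multiplier,

$$1/M_\chi\le\mathsf S(G,W)\le4/M_\chi.$$

In particular, $\mathsf S(G,\zeta)\asymp\sqrt{\chi}$.

The proof adapts the random splitting used to decouple U-statistics [14]. It shows that the factor $\sqrt{\chi_f}$ in the kernel estimates of [1] is the right one for each label of this problem.

## 5 Discussion

**Correlated multipliers.** One can try to adapt the multipliers to the graph, as in the dependent wild bootstrap [20]. However, estimate (5) below, with $s=1$ and $d=D$, uses independence of the multipliers only through $\mathbb E|\sum_iW_i|=o(m)$. So standard Gaussian multipliers with any correlations satisfying this condition still lose a factor $\Omega(D/\log^{3/2}D)$.

**Limitations.** The classes in our lower bounds are finite but very large, and we do not optimize their size. We also do not determine $\mathsf S(G,W)$ for each individual graph. Theorem 3 and Proposition 1 show that $\chi_f(G)$ alone does not determine it.

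## 6 Conclusion

We determined the worst-case cost of symmetrization under a dependency graph, for every multiplier law, in terms of both the degree and the fractional chromatic number. For random signs, the cost has order $D/\log D$. The same factor is necessary and sufficient in local risk bounds for MTL-MGD, and sparse signs reduce it to $\sqrt D$.

## Appendix A: Background Knowledge

The number $A_W(p)$ is the integral over $[0,\min\{p,1\}]$ of the decreasing rearrangement of $|W|$. So $A_W$ is continuous, concave and nondecreasing, with $A_W(0)=0$. In particular, $A_W(up)\le uA_W(p)$ for $u\ge1$. It is also subadditive in $W$. The sequence $M_s$ is nonincreasing, by averaging over leave-one-out means, and it tends to zero.

**Reduction to symmetric multipliers.** Let $\widetilde W$ be the difference of two independent copies of $W$. By Jensen's inequality and the triangle inequality, passing from $W$ to $\widetilde W$ multiplies $A_W(p)$, $M_s$ and $\mathbb E\psi(\mathbf W)$ by factors in $[1,2]$, for every seminorm $\psi$. In Appendices B.1 and B.3 we may therefore assume that $W$ is symmetric, at the cost of a factor 2.

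**Lemma 1.** Let $X_i\in L^p$ be centered and $G$-dependent, and define the seminorm $\psi(x)=\|\sum_ix_iX_i\|_p$ on $\mathbb R^m$. If $u$ and $v$ have separated supports, then $\psi(u)\le\psi(u+v)$.

*Proof.* The vector $\sum v_iX_i$ is centered and independent of $\sum u_iX_i$. Apply Jensen's inequality. ∎

**Lemma 2.** Let $W$ be symmetric and $J\ne\emptyset$. Let $\sigma$ be the sign of $\sum_{i\in J}W_i$, with ties broken by a fair coin. Then $\sigma$ is uniform on $\{\pm1\}$, and $\mathbb E[W_i\mid\sigma]=M_{|J|}\sigma$ for $i\in J$.

*Proof.* Uniformity follows from symmetry. We have $\mathbb EW_i=0$, and exchangeability gives $\mathbb E[W_i\sigma]=M_{|J|}$. ∎

## Appendix B: Proofs

### B.1 Proof of the upper bound in Theorem 2

We compare $\mathbf 1$ with a vector that is positive on a sparse random set and negative on the non-neighbors of that set. The next lemma controls the negative part.

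**Lemma 3.** Let $\psi$ be any seminorm on $\mathbb R^m$, and let $W$ be symmetric. Take a finite list of blocks $Q\subseteq[m]$, each of size at most $D$, covering every index exactly $D$ times. Give the blocks independent Poisson clocks of rate $1/D$. Let $U_t$ be the set of indices lying in no block that has rung by time $t$. Then for every $T>0$,

$$\mathbb E\,\psi(e^T\mathbf 1_{U_T}-\mathbf 1)\le\frac{e^{2T}}{M_D}\,\mathbb E\,\psi(\mathbf W).$$

*Proof.* Take $\mathbf W$ independent of the clocks. Put $\kappa=e^{2T}/M_D$ and

$$x_t(U)=\mathbf 1_U\,(e^t\mathbf 1+\kappa e^{-t}\mathbf W)-\mathbf 1,\qquad F(t)=\mathbb E\,\psi(x_t(U_t)).$$

Then $F(0)=\kappa\,\mathbb E\psi(\mathbf W)$. Jensen's inequality gives $F(T)\ge\mathbb E\psi(e^T\mathbf 1_{U_T}-\mathbf 1)$. It remains to show $F(T)\le F(0)$. We prove this for every smooth convex Lipschitz $\psi$. Seminorms are uniform limits of such functions, by convolution.

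The process $U_t$ is a finite Markov chain that moves from $U$ to $U\setminus Q$ at rate $1/D$ for each block $Q$. Since every index is covered exactly $D$ times,

$$\partial_tx_t(U)=\frac1D\sum_Q\mathbf 1_{U\cap Q}\,(e^t\mathbf 1-\kappa e^{-t}\mathbf W).$$

Hence $F'(t)$ is $1/D$ times the sum, over blocks $Q$, of

$$\mathbb E\Big[\big\langle\nabla\psi(x),\mathbf 1_J(e^t\mathbf 1-\kappa e^{-t}\mathbf W)\big\rangle+\psi(x_t(U_t\setminus Q))-\psi(x)\Big], \tag{2}$$

where $x=x_t(U_t)$ and $J=U_t\cap Q$.

Condition on $U_t$. If $J=\emptyset$, the integrand vanishes. Otherwise put $y=x-\kappa e^{-t}\mathbf 1_J\mathbf W$, which is independent of $(W_i)_{i\in J}$. We have

$$x+\mathbf 1_J(e^t\mathbf 1-\kappa e^{-t}\mathbf W)=y+e^t\mathbf 1_J,\qquad x_t(U_t\setminus Q)=y-e^t\mathbf 1_J.$$

By convexity, $\langle\nabla\psi(x),v\rangle\le\psi(x+v)-\psi(x)$. So the integrand in (2) is at most

$$\psi(y+e^t\mathbf 1_J)+\psi(y-e^t\mathbf 1_J)-2\psi(y+\kappa e^{-t}\mathbf 1_J\mathbf W). \tag{3}$$

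Now condition also on $y$. Lemma 2 and Jensen's inequality give

$$2\,\mathbb E\psi(y+\kappa e^{-t}\mathbf 1_J\mathbf W)\ge\psi(y+u\mathbf 1_J)+\psi(y-u\mathbf 1_J),\qquad u=\kappa e^{-t}M_{|J|}.$$

The right side is even and convex in $u$, so it is nondecreasing for $u\ge0$. For $t\le T$ we have $u\ge e^{2T-t}\ge e^t$. Thus (3) has nonpositive mean, and $F'\le0$ on $[0,T]$. ∎

Now let $\psi$ be the seminorm of Lemma 1. Fix $\lambda>0$ and put $T=\lambda/2$. For each vertex $i$, take as blocks $N[i]$ and $D-|N[i]|$ copies of $\{i\}$. Every vertex is then covered exactly $D$ times.

Let $\eta_i$ indicate that the clock of the block $N[i]$ has rung by time $T$. The $\eta_i$ are independent Bernoulli variables with mean

$$\pi=1-e^{-\lambda/(2D)}\ge\tfrac13\min\{1,\lambda/D\}.$$

The support of $\eta$ is separated from $U_T$. By Jensen's inequality, Lemma 1 and the triangle inequality,

$$\psi(\mathbf 1)\le\mathbb E\psi(\eta/\pi)\le\mathbb E\psi(\eta/\pi-e^T\mathbf 1_{U_T})\le\mathbb E\psi(\eta/\pi-\mathbf 1)+\mathbb E\psi(e^T\mathbf 1_{U_T}-\mathbf 1).$$

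By Lemma 3, the last term is at most $e^\lambda\,\mathbb E\psi(\mathbf W)/M_D$.

For the other term, classical symmetrization of the independent $\eta_i$ gives $\mathbb E\psi(\eta/\pi-\mathbf 1)\le\frac2\pi\mathbb E\psi(\zeta\eta)$. To bound this, realize $W_i=\zeta_i|W_i|$. Realize $\eta_i$ as the indicator of a top $\pi$-fraction of the values of $|W_i|$, independent of $\zeta_i$. Then

$$\mathbb E[W_i\mid\zeta_i\eta_i]=\zeta_i\eta_i\,A_W(\pi)/\pi.$$

Jensen's inequality yields

$$\mathbb E\psi(\eta/\pi-\mathbf 1)\le\frac{2\,\mathbb E\psi(\mathbf W)}{A_W(\pi)}\le\frac{6\,\mathbb E\psi(\mathbf W)}{A_W(\lambda/D)}.$$

Optimizing over $\lambda$ gives the constant $6\Lambda_D(W)$ for symmetric $W$, and $12\Lambda_D(W)$ in general. ∎

### B.2 Proof of Theorem 4

Light sets have three properties.

- **(L1)** Singletons are light, and subsets of light sets are light.
- **(L2)** The union of two separated light sets is light, because bramble members are connected.
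- **(L3)** If $U$ is not light, then $[n]\setminus N[U]$ is light, because no two members are separated.

It follows that a set which is not light has exactly one connected component which is not light.

We build a law on $\{0,\dots,q\}^n$ and divide by $q$ at the end. Write $\mu_I$ for the marginal on $I$ of a signed measure $\mu$. Define

$$\mathcal P_a=\{x:\{i:x_i\ne a\}\text{ is light}\},\qquad\mathcal Q_a=\{x:\{i:x_i\notin\{a,a+1\}\}\text{ is light}\}.$$

By (L1), $\mathcal P_a\cup\mathcal P_{a+1}\subseteq\mathcal Q_a$.

**Step 1: a law with support $\mathcal P_0$.** Let $\nu=\sum_{a=1}^q(\delta_a-\delta_0)$, a signed measure of total mass zero. For $\theta>0$, put

$$\mu=\sum_{U\text{ light}}\theta^{|U|}\,\nu^{\otimes U}\otimes\delta_0^{\otimes([n]\setminus U)}.$$

Its total mass is 1. If $S=\{i:x_i\ne0\}$, then

$$\mu(x)=\sum_{U\supseteq S,\ U\text{ light}}\theta^{|U|}(-q)^{|U\setminus S|}.$$

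This is zero if $S$ is not light, and it is $\theta^{|S|}(1+O(\theta))$ otherwise. So for small $\theta$, $\mu$ is a probability measure with support $\mathcal P_0$.

The marginal $\mu_I$ is the same sum restricted to light $U\subseteq I$. By (L1) and (L2), $\mu_{I\cup J}=\mu_I\otimes\mu_J$ for separated $I,J$. Thus $\mu$ is $H$-dependent. Each coordinate has law $\delta_0+\theta\nu$, so property 1 holds for small $\theta$.

**Step 2: adding one point to the support.** Let $a<q$. Suppose $\mu$ is an $H$-dependent probability measure whose support contains $\mathcal P_a$ but not all of $\mathcal Q_a$. For $x\in\mathcal Q_a$, let $\ell(x)$ be the size of the non-light component of $\{i:x_i\ne a\}$, or zero if there is none.

Choose $z\in\mathcal Q_a\setminus\operatorname{supp}\mu$ minimizing $\ell$. Since $z\notin\mathcal P_a$, the non-light component $U$ for $z$ exists, and $|U|\ge2$. Because $U$ is a component, $z=a$ on $N[U]\setminus U$. The set $R=[n]\setminus N[U]$ is light by (L3). Define

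$$\rho=\bigotimes_{i\in U}(\delta_{z_i}-\delta_a)\ \otimes\ \delta_a^{\otimes(N[U]\setminus U)}\ \otimes\ \mu_R.$$

This signed measure has total mass zero and the following properties.

- *Every atom $x$ of $\rho$ lies in $\mathcal Q_a$.* The set $\{i:x_i\notin\{a,a+1\}\}$ is contained in the union of $R$ and $\{i\in U:z_i\notin\{a,a+1\}\}$. These two sets are light and separated.
- *Every negative atom $x$ lies in $\operatorname{supp}\mu$.* Such an atom has $x_j=a$ for some $j\in U$. Any non-light component of $\{i:x_i\ne a\}$ then lies in $U\setminus\{j\}$. Hence $\ell(x)<\ell(z)$, and the minimality of $z$ applies.
- *$\rho(z)=\mu_R(z_R)>0$.* Indeed, the point equal to $z$ on $R$ and to $a$ elsewhere belongs to $\mathcal P_a$.

Therefore, for small $\theta'>0$, the measure $\mu'=\mu+\theta'\rho$ is a probability measure with

$$\operatorname{supp}\mu\cup\{z\}\subseteq\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu\cup\mathcal Q_a.$$

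We check that $\mu'$ is $H$-dependent. Note first that $\rho_I=0$ unless $U\subseteq I$. In particular, the one-coordinate marginals do not change. Let $I,J$ be separated. If $U\not\subseteq I\cup J$, then $\mu'_{I\cup J}=\mu_{I\cup J}$, which is a product. Otherwise, since $U$ is connected, we may assume $U\subseteq I$, and then $J\subseteq R$. The identity $\mu_{(I\cap R)\cup J}=\mu_{I\cap R}\otimes\mu_J$ gives $\rho_{I\cup J}=\rho_I\otimes\mu_J$. Hence

$$\mu'_{I\cup J}=(\mu_I+\theta'\rho_I)\otimes\mu_J=\mu'_I\otimes\mu'_J.$$

**Step 3: climbing the levels.** Finitely many applications of Step 2 add exactly the missing points of $\mathcal Q_a$ to the support. The support then contains $\mathcal P_{a+1}$. Do this for $a=0,\dots,q-1$. The final support is $\bigcup_{a<q}\mathcal Q_a$, which contains $(q,\dots,q)$. This gives properties 2 and 3. ∎

### B.3 Proof of the lower bound in Theorem 2

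**Step 1: from vectors to function classes.** Take $H$ and $Y$ from Theorem 4, and an integer $s\ge1$. Form $G$ by replacing each vertex of $H$ with a clique of size $s$, and each edge with a complete bipartite graph. Then $G$ has $m=ns$ vertices. If the degrees of $H$ are below $d$, those of $G$ are below $ds$.

Take independent copies $Y^f$ of $Y$, indexed by a finite set $\mathcal F$. At every vertex of clique $i$, place the example $(Y_i^f)_{f\in\mathcal F}$. Regard each $f$ as a coordinate function. Separated sets of $G$ project to separated sets of $H$, so the examples are $G$-dependent. They are also identically distributed. When $|\mathcal F|$ is large,

$$Pf\le\varepsilon\ \text{ for all }f,\qquad\mathbb P(\exists f:P_mf=1)\ge1-\varepsilon. \tag{4}$$

Let $S_i$ be the sum of the multipliers in clique $i$. Put

$$\Xi=\frac1m\,\mathbb E\max_y\Big|\sum_iS_iy_i\Big|,$$

where $y$ ranges over all vectors in $\{0,\frac1q,\dots,1\}^n$ with property 3 of Theorem 4. This number does not depend on $\varepsilon$ or $\mathcal F$, and $\mathcal R_{W,p}(\mathcal F)\le\Xi$ for every $p$.

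Apply Definition 2 to the centered examples with the supremum norm. By (4), $\mathsf S(G,W)\ge(1-\varepsilon)^2/(\Xi+\varepsilon\,\mathbb E|W|)$. Letting $\varepsilon\to0$ gives

$$\mathsf S(G,W)\ge1/\Xi.$$

It remains to achieve $\Xi\lesssim1/\Lambda_D(W)$ with $ds\le D$.

**Step 2: the base graph.** Let $2\le d\le n$ and $b=\lceil24n\log d/d\rceil$. Consider a random graph on $2n$ vertices with edge probability $d/(8n)$. With probability at least $\frac12$ it has at most $dn/2$ edges, and then at most $n$ vertices have degree $d$ or more. The expected number of separated pairs of $b$-sets is at most

$$(2en/b)^{2b}e^{-db^2/(8n)}\le d^{2b}d^{-3b}<\tfrac12.$$

So there is a graph $H$ on $n$ vertices with degrees below $d$ and no separated pair of $b$-sets.

The connected sets of $H$ of size at least $b$ form a bramble. All components of a light set have fewer than $b$ vertices. If a light set had $3b$ or more vertices, we could group its components into two separated sets of size at least $b$. Hence light sets have fewer than $3b\le80n\log d/d$ vertices.

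For $y$ with property 3,

$$\Big|\sum_iS_iy_i\Big|\le\Big|\sum_iS_i\Big|+\frac1q\sum_i|S_i|+\max_{J\text{ light}}\sum_{i\in J}|S_i|.$$

If $J$ is a maximizing set, the last term has mean at most $\sum_iA_{S_1}(\mathbb P(i\in J))$. By concavity, this is at most $nA_{S_1}(80\log d/d)$. Therefore

$$\Xi\le M_m+\frac{\mathbb E|W|}q+\frac{80}s\,A_{S_1}\Big(\frac{\log d}d\Big). \tag{5}$$

The first two terms are as small as we wish when $n$ and $q$ are large.

**Step 3: choosing $d$ and $s$.** By continuity, there is $\lambda>0$ with

$$\alpha:=A_W(\lambda/D)=e^{-\lambda}M_D.$$

Then $\Lambda_D(W)\le2/\alpha$, so it suffices to achieve $\Xi\lesssim\alpha$.

*Case 1: $\lambda\le1$.* Take $H$ edgeless, the empty bramble, and $s=D$. Then $\Xi\le\mathbb E|S_1|/D=M_D\le e\alpha$. This case includes $D=1$, since $A_W(\lambda)=M_1$ for $\lambda\ge1$.

*Case 2: $\lambda>1$ and $D<e^{5\lambda}$.* Take $d=D$ and $s=1$. The last term of (5) is at most $80A_W(5\lambda/D)\le400\alpha$.

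*Case 3: $\lambda>1$ and $D\ge e^{5\lambda}$.* Take $d=\lceil e^{5\lambda}\rceil$ and $s=\lfloor D/d\rfloor\ge D/(2d)$. Put

$$\tau=\alpha D/\lambda,\qquad W'=W1_{\{|W|\le\tau\}},\qquad v=\mathbb EW'^2.$$

We have $\mathbb P(|W|>\tau)\le\lambda/D$, since otherwise $A_W(\lambda/D)>\alpha$. Hence $\mathbb E|W-W'|\le\alpha$.

We claim that

$$\sqrt{Dv}\le2\lambda e^\lambda\tau. \tag{6}$$

This is clear if $\sqrt{Dv}\le\tau$. Otherwise, the sum $Z$ of $D$ independent copies of $W'$ satisfies

$$\mathbb EZ^4\le3D^2v^2+Dv\tau^2\le4D^2v^2.$$

Hölder's inequality then gives $\mathbb E|Z|\ge\frac12\sqrt{Dv}$. By symmetry, $W'=\mathbb E[W\mid W']$, so $\mathbb E|Z|\le DM_D=\lambda e^\lambda\tau$. This proves (6).

Let $S'$ be the sum of the truncated multipliers in one clique. Symmetry and $|W'|\le\tau$ give $\mathbb Ee^{\lambda W'/\tau}\le1+(v/\tau^2)(\cosh\lambda-1)$. With (6) and $s\le De^{-5\lambda}$, we obtain

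$$\mathbb Ee^{\lambda|S'|/\tau}\le2\exp\Big(\frac{sve^\lambda}{2\tau^2}\Big)\le2\exp(2\lambda^2e^{-2\lambda})\le3.$$

Jensen's inequality, applied on an event of probability $\beta$, gives $A_{S'}(\beta)\le\beta(\tau/\lambda)\log(3/\beta)$. Take $\beta=\log d/d$. Since $5\le\log d\le6\lambda$,

$$A_{S'}(\beta)\le\frac{\tau\log^2d}{\lambda d}\le\frac{36\alpha D}d\le72s\alpha.$$

By subadditivity, $A_{S_1}(\beta)\le A_{S'}(\beta)+s\,\mathbb E|W-W'|\le73s\alpha$. So (5) gives $\Xi\lesssim\alpha$.

In all three cases $ds\le D$ (with $d=1$ in Case 1), and $m$ can be arbitrarily large. ∎

### B.4 Proof of Theorem 3

The upper bound is the coloring argument. Let $\psi$ be as in Lemma 1, and let $I$ be an independent set. Jensen's inequality, Lemma 1 and Jensen's inequality again give

$$\mathbb E\psi(\mathbf W)\ge\mathbb E\psi(\mathbf W\mathbf 1_I)\ge\mathbb E\psi(\mathbf W^+\mathbf 1_I)\ge\tfrac12\mathbb E|W|\,\psi(\mathbf 1_I).$$

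Now use $\psi(\mathbf 1)\le\sum_j\omega_j\psi(\mathbf 1_{I_j})$ for an optimal fractional cover.

For the lower bound, let $H$ be complete $\chi$-partite with parts $I_1,\dots,I_\chi$ of equal size. Its edges form a bramble, and every light set lies in one part. Apply Step 1 of Appendix B.3 with $s=1$; that step does not use symmetry of $W$. If the exceptional set of $y$ lies in $I_j$, then

$$\Big|\sum_iW_iy_i\Big|\le\max\Big\{\sum_{i\in I_j}W_i^+,\ \sum_{i\in I_j}W_i^-\Big\}+\Big|\sum_{i\notin I_j}W_i\Big|+\frac1q\sum_i|W_i|.$$

There are only $\chi$ choices of $j$. By the law of large numbers in $L^1$, we get $\limsup\Xi\le\mathbb E|W|/(2\chi)$ as $m,q\to\infty$. ∎

### B.5 Proof of Theorem 1

*Part 1.* For a finite class $\mathcal F$, apply Theorem 2 to $X_i=a_i(f(z_i)-\mathbb Ef(z_i))_{f\in\mathcal F}$ with the supremum norm. Removing the centering costs a factor 2, so

$$\Big\|\sup_f|P_mf-Pf|\Big\|_t\le24\,\Lambda_D(W)\,\mathcal R_{W,t}(\mathcal F).$$

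Monotone convergence extends this to countable classes.

We finish by the standard peeling argument [2]. Let $Z(u)=\sup_{V(h)\le u}|(P-P_m)g_h|$. For $u\ge r^*$,

$$\|Z(u)\|_t\le24\Phi(u)/B\le24\sqrt{ur^*}/B.$$

For $r\ge r^*$,

$$Z^*:=\sup_h\frac{|(P-P_m)g_h|}{\max\{r,V(h)\}}\le\sum_{j\ge0}\frac{Z(4^jr)}{4^{j-1}r},\qquad\text{so}\qquad\|Z^*\|_t\le\frac{192}B\sqrt{\frac{r^*}r}.$$

Take $r=(384e)^2r^*$. By Markov's inequality, $Z^*\le1/(2B)$ with probability at least $1-e^{-t}$. On this event, $P_mg_{\hat h}\le0$ implies $Pg_{\hat h}\le\max\{r,BPg_{\hat h}\}/(2B)$. Hence $Pg_{\hat h}\le r/(2B)$.

*Part 2.* Assume $\varepsilon\le\frac14$, and take the sample and the class $\mathcal F$ of Appendix B.3. Use one hypothesis with loss $1-f$ for each $f\in\mathcal F$, and one hypothesis $h^*$ with constant loss $\frac14$. For $h\ne h^*$ we have $g_h=\frac34-f$. So $Pg_h\ge\frac12$ and $Pg_h^2\le1\le2Pg_h$.

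By (4), with probability at least $1-\varepsilon$ some hypothesis has empirical loss zero, and then $\hat h\ne h^*$. Finally, $\mathcal R_{W,t}\{g_h\}\le M_m+\Xi\lesssim1/\Lambda_D(W)$ for large $m$. ∎

### B.6 Proof of Corollary 1

Use sparse signs. If $V(h)\le r$, then $u=w-w^*$ satisfies $\langle u,(\Sigma+r)u\rangle\le5r$. Put $\beta_i=\|(\Sigma+r)^{-1/2}\phi(z_i)\|^2$. Then

$$\beta_i\le1/r,\qquad r\sum_i\mathbb E\beta_i\le m\sum_l\min\{r,\xi_l\}.$$

Bound $\mathcal R_{W,t}$ by the $L^t$ norm over both the data and the multipliers. The contraction principle [12, Theorem 4.12], Cauchy–Schwarz and the Khintchine–Kahane inequality give

$$\mathcal R_{W,t}\{g_h:V(h)\le r\}\lesssim\frac{\sqrt{rt}}m\Big\|\sum_iW_i^2\beta_i\Big\|_t^{1/2}.$$

By Bernstein's inequality, a sum $S$ of independent variables with values in $[0,b]$ satisfies $\|S\|_t\lesssim\mathbb ES+tb$. Apply this first conditionally on the data, with $b=D/r$. Then apply it to each class of a $D$-coloring of $G$, with $b=1/r$. We get

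$$\Big\|\sum_iW_i^2\beta_i\Big\|_t\lesssim\sum_i\mathbb E\beta_i+\frac{tD}r.$$

So, with $\gamma=tD/m$, Theorem 1 applies to the sub-root function

$$\Phi(r)=CB\left(\sqrt{\gamma\sum_l\min\{r,\xi_l\}}+\gamma\right).$$

For every $d\ge1$, its fixed point satisfies $r^*\lesssim B^2\gamma d+B\sqrt{\gamma\sum_{l>d}\xi_l}$. ∎

### B.7 Proof of Proposition 1

For the lower bound, place copies of one random sign on a clique of size $\chi$, and zero elsewhere.

For the upper bound, let $\psi$ be as in Lemma 1. Take independent uniform signs $\sigma_i$ for the rows and $\sigma'_j$ for the columns. Let $u$ indicate the pairs with $\sigma_i=\sigma'_j=1$, and let $v$ indicate those with $\sigma_i=\sigma'_j=-1$. Their supports are separated, $\mathbb Eu=\frac14\mathbf 1$, and $u_{ij}-v_{ij}=(\sigma_i+\sigma'_j)/2$. Hence

$$\tfrac14\psi(\mathbf 1)\le\mathbb E\psi(u-v)\le\tfrac12\mathbb E\psi\big((\sigma_i)_{ij}\big)+\tfrac12\mathbb E\psi\big((\sigma'_j)_{ij}\big).$$

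Apply Lemma 2 to the rows of $\mathbf W$, and separately to its columns. By Jensen's inequality, each expectation on the right is at most $\mathbb E\psi(\mathbf W)/M_\chi$. ∎
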